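# Conditions for a bona fide resonance in networks of noisy three state excitable units

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of excitable units with a rest, a firing and a refractory state. A unit fires when a one dimensional diffusion, driven by its own white noise, reaches a threshold. The units interact through bounded functionals of their outputs. For convex drifts and fixed refractory times we prove that the Fisher information of the joint output about a weak periodic signal is largest at zero frequency, whatever the coupling and the noise level. If either condition is dropped, a single unit with a suitable reset, bias and signal envelope violates this bound. For linear drifts and fixed refractory times the bound extends to any signal amplitude, with the error exponent of the optimal detector in place of the Fisher information.

---

In stochastic resonance (SR) a nonlinear system transmits a periodic signal best at a finite level of noise [1]. It has long been debated whether SR is also a "bona fide" resonance, that is, whether the system prefers a finite frequency [2,3]. For neurons the answer decides whether noise, refractoriness and coupling suffice to tune a circuit to a frequency.

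A three state theory of SR in excitable systems was given by Prager and Schimansky-Geier [4]. Their weak signal theory yields a signal to noise ratio (SNR) with maxima in frequency for many waiting time distributions (WTDs), and a frequency independent SNR for fixed firing and refractory times. In [5] a preferred frequency was found for the leaky integrate-and-fire neuron at finite amplitude, using an SNR referred to a Poisson background. On the other hand, the coherence computed in [6] for single perfect, leaky and quadratic integrate-and-fire neurons is low-pass. In the linearized theory of [7] coupling and adaptation cancel from the coherence of one population, although a downstream population can be band-pass. Band-pass behavior due to a second subthreshold variable is studied in [8]. These measures all concern a particular readout. The Fisher information, which refers to the best readout, was calculated in [9] for networks whose excitation rate is a prescribed function of the input.

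In this paper we replace the rate process of [4] by a diffusive escape and determine exactly which units exclude a resonance of the Fisher information in every network built from them. They are the units with convex drift and fixed refractory time. These include the perfect, leaky, quadratic and exponential integrate-and-fire neurons with finite threshold. For the first two we also remove the restriction to weak signals. No assumption of weak noise, slow driving, weak coupling or stationarity is made. The main step is a comparison principle for the excitation rate. It rests on log-concavity, which was used for the likelihood of the leaky neuron in [10].

The network consists of finitely many units, each of which cycles through the states 1 (rest), 2 (firing) and 3 (refractory). In state 1 unit $i$ obeys

$$
dX_i=\big[F_i(X_i)-a_i(t)X_i+b_i(t)+c_i s(t)\big]dt+\sqrt{2D_i}\,dW_i . \tag{1}
$$

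Here $s$ is a bounded measurable signal, $c_i$ is a real constant and $D_i>0$. The drift $F_i$ is smooth on $(-\infty,\theta_i]$ and satisfies $F_i(x)\ge -C(1+|x|)$, which prevents an escape to $-\infty$.

The unit spikes, i.e. enters state 2, when $X_i$ reaches $\theta_i$. It stays there for a positive time with WTD $w_2$, and then in state 3 for a time with WTD $w_3$. On returning to state 1, $X_i$ is drawn from a reset law on $(-\infty,\theta_i)$ which is a point mass or has a log-concave density. These laws may depend on $i$. All waiting times, reset values and Wiener processes are independent. At $t=0$ each unit enters a prescribed state, either 1 or 3.

As in [4], the output of a unit is high in state 2 and low otherwise. The outputs of all units up to time $t$ form the *record* $\mathcal Y_t$. The conductances $a_i(t)$ and currents $b_i(t)$ are arbitrary bounded measurable functions of $t$ and of the record before $t$. They may describe excitatory and inhibitory synapses, delays, spike triggered adaptation and a time dependent bias.

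We call a unit *convex* if its drift is convex and its refractory time is fixed, $w_3(\tau)=\delta(\tau-T_r)$ with $T_r\ge0$. We call it *linear* if in addition the drift is affine. No condition is placed on $w_2$.

The record is observed on $[0,T]$. Let $\langle\cdot\rangle$ denote the average without signal and $\|\cdot\|$ the norm of $L^2(0,T)$. The signal only shifts the Wiener processes. By the Cameron–Martin formula, the likelihood ratio of the record with and without signal is therefore

$$
L_s=\big\langle e^{U_s-\kappa\|s\|^2/2}\,\big|\,\mathcal Y_T\big\rangle,\qquad
U_s=\sum_i\frac{c_i}{\sqrt{2D_i}}\int_0^T s\,dW_i, \tag{2}
$$

where $\kappa=\sum_i c_i^2/(2D_i)$. As $\varepsilon\to0$, $(L_{\varepsilon s}-1)/\varepsilon$ converges in mean square to the score $\sigma_s=\langle U_s|\mathcal Y_T\rangle$. The Fisher information is the bilinear form

$$
J[f,g]=\langle\sigma_f\sigma_g\rangle,\qquad |J[f,g]|\le\kappa\|f\|\,\|g\|, \tag{3}
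$$

and we write $J[f]=J[f,f]$. The periodic signals we consider are

$$
s(t)=A(t)\cos(\Omega t+\phi), \tag{4}
$$

with a bounded envelope $A\ge0$, for instance a constant $A_0$. Let $\bar J(\Omega)$ be the average of $J[s]$ over the phase $\phi$. At $\Omega=0$ the phase is frozen, which is the adiabatic situation. By a resonance we mean a frequency at which the adiabatic value is exceeded.

**Theorem 1.**

*(a) In every network of convex units, $J[f,g]\ge0$ whenever $f,g\ge0$. For every envelope and every $\Omega$,*

$$\bar J(\Omega)\le\bar J(0).$$

*(b) Let $F,\theta,D,w_3$ be given, and suppose that $F$ is not convex or that $w_3$ is not a point mass. Then there is a single unit with these data, with a suitable reset law, firing time, initial state and piecewise constant bias $b(t)$, such that $\bar J(\Omega)>\bar J(0)$ for some $T$, some envelope and some $\Omega$.*

We begin with a single rest period in which $a(t)$ and the total input $u=b+cs$ are given bounded functions. Let $\tau$ be the time at which it ends and $z_u(t)$ the probability that $\tau>t$. By Girsanov's theorem the law of the path up to $\min(\tau,T)$ is equivalent to that of a Brownian motion. Hence $z_u>0$, and $\tau$ has a density $w_u$ which is positive almost everywhere. The excitation rate is $\gamma_u=w_u/z_u$.

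A larger input clearly lowers $z_u$. Its effect on the rate is less clear, because it removes early those realizations which are close to the threshold, and this could lower the rate later on. Convexity rules this out.

**Lemma 1.** *If $F$ is convex and $u\le v$, then $z_v/z_u$ is nonincreasing. Equivalently, $\gamma_u\le\gamma_v$ almost everywhere.*

*Proof.* Continue $F$ by its tangent above $\theta$, and replace it by its tangent below a level $-l$. The survival probabilities converge as $l\to\infty$, so we may assume that $F$ is convex and Lipschitz on $\mathbb R$. Consider the Euler scheme with step $\delta$,

$$
X_{k+1}=\varphi_k(X_k)+\sqrt{2D}\,\Delta W_k+u_k,\qquad
\varphi_k(x)=x+\delta F(x)-a_kx, \tag{5}
$$

where $a_k,u_k$ are the integrals of $a,u$ over the $k$th step. A realization is removed once $X_k\ge\theta$. By Gronwall's inequality the scheme converges pathwise and uniformly. The running maximum of the limit has no atom at $\theta$, so the survival probabilities converge as well. It thus suffices to treat (5) for small $\delta$, when each $\varphi_k$ is an increasing convex bijection of $\mathbb R$.

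Let $\Phi(x)$ be the probability, under the input $u$, that the realization is still present and lies in $(-\infty,x]$. Let $\Psi(x)$ be the same probability under $v$. We claim that at every stage

$$\Phi\ \text{is log-concave and}\ \Psi=R\,\Phi\ \text{with}\ R\ \text{nondecreasing.}$$

We use Prékopa's theorem that marginals, and hence convolutions, of log-concave functions are log-concave [11]. It shows that the claim holds initially, with $R=1$. A step of (5) consists of four operations.

(i) The map $\varphi_k$ composes $\Phi$, $\Psi$ and $R$ with the increasing concave function $\varphi_k^{-1}$. Since $\ln\Phi$ is concave and nondecreasing, it remains concave.

(ii) The noise convolves $\Phi$ and $\Psi$ with a Gaussian. The new $\Phi$ is positive and log-concave. The new ratio at $x$ is the mean of $R(y)$ under a weight proportional to $\Phi(y)\exp[(2xy-y^2)/4D\delta]$. Its derivative in $x$ is a positive multiple of the covariance of $y$ and $R(y)$ under this weight, and so is nonnegative.

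(iii) The inputs shift the two functions, and the ratio becomes
$$R(x-v_k)\,\frac{\Phi(x-v_k)}{\Phi(x-u_k)}.$$
The second factor is nondecreasing because $v_k\ge u_k$ and $\Phi$ is log-concave.

(iv) The removal replaces $x$ by $\min(x,\theta)$ in all three functions, which again preserves the claim.

The ratio of the two survival probabilities is $R(\infty)$. It is unchanged by (i)–(iii) and is lowered to $R(\theta)$ by (iv). ∎

Monotonicity of $\Psi/\Phi$ is known as the reversed hazard rate order, and (ii) and (iii) are classical properties of this order [12].

We now return to the network. If the refractory times are fixed, the record shows when each rest period begins. It also determines $a_i$ and $b_i$. Let $\gamma_i^s(t)$ be the rate $\gamma_{b_i+c_is}(t)$ of the current rest period of unit $i$, calculated as if these realized functions had been prescribed. Outside the rest periods put $\gamma_i^s=0$. This rate depends only on the record before $t$, and

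$$
\begin{aligned}
L_s&=\prod_{\text{completed}}\frac{w_{b+cs}(\tau)}{w_b(\tau)}\ \prod_{\text{unfinished}}\frac{z_{b+cs}(T)}{z_b(T)}\\
&=\prod_i\ e^{-\int_0^T(\gamma_i^s-\gamma_i^0)\,dt}\prod_{\text{spikes }\tau\text{ of }i}\frac{\gamma_i^s(\tau)}{\gamma_i^0(\tau)},
\end{aligned}\tag{6}
$$

where the products in the first line run over the rest periods of all units.

Equation (6) follows by induction over the finitely many transitions in the network. Suppose that, given the record up to one transition, the units are independent, and that each resting unit has the law of an isolated one conditioned on survival. Until the next transition all $a_i,b_i$ are known functions of time, so the units evolve independently. The observation that unit $j$ makes the next transition at time $t$ conditions every other unit only on having made no transition itself. The supposition therefore holds again at $t$.

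For this stretch, which began at $t'$, a resting unit contributes the factor $w(t)/z(t')$ if it spikes and $z(t)/z(t')$ otherwise. The contributions of states 2 and 3 do not depend on $s$. The product telescopes to (6). Since spike times have densities on each stretch, statements which hold for almost every $t$ hold almost surely at the spikes.

*Proof of Theorem 1(a).* Let $f,g\ge0$, and let $L_f(t)$ be given by (6) with $t$ in place of $T$. By (2) this is a square integrable martingale. It has finite variation and jumps only at spikes. At a spike of unit $i$ the jump is

$$\Delta L_f=L_f(t-)\big(\gamma_i^f/\gamma_i^0-1\big).$$

By Lemma 1 it is zero or has the sign of $c_i$, and the same is true of $\Delta L_g$. The covariation of two such martingales is the sum of the products of their jumps, so

$$
\big\langle(L_f-1)(L_g-1)\big\rangle=\Big\langle\sum_{\text{spikes}}\Delta L_f\,\Delta L_g\Big\rangle\ge0 . \tag{7}
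$$

Replacing $f,g$ by $\varepsilon f,\varepsilon g$, dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ gives $J[f,g]\ge0$.

Now divide $[0,T]$ into short intervals with left ends $t_k$, and let $A_k$ be the restriction of $A$ to the $k$th interval. By the bound in (3), as the partition is refined,

$$
\bar J(\Omega)=\lim\frac12\sum_{k,l}J[A_k,A_l]\cos\Omega(t_k-t_l)\le\frac12J[A]=\bar J(0).\qquad∎
$$

For a single lifetime, the weak signal limit of the identity in (7) is the hazard rate representation of the Fisher information [13].

Theorem 1(a) puts a ceiling on the weak signal SNR of any output $y(t)$ computed from the record. Suppose that $\tilde y=\int_0^T y\,e^{-i\Omega t}dt$ has finite nonzero variance. Its susceptibility and one-sided background spectrum in the window are

$$
\chi=\frac1T\big\langle\tilde y\,(\sigma_{\cos\Omega t}+i\sigma_{\sin\Omega t})\big\rangle,\qquad S_0=\frac2T\operatorname{Var}\tilde y .
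$$

We apply the Cauchy–Schwarz inequality, as is usual for fluctuation-response bounds [14], followed by $J[\cos\Omega t]+J[\sin\Omega t]\le J[1]$. For a network of convex units this gives

$$
\mathrm{SNR}=\pi A_0^2\,\frac{|\chi|^2}{S_0}\le\frac{\pi A_0^2}{2}\,\frac{J[1]}{T}. \tag{8}
$$

The right side involves only the information about a static signal.

The rate model of [4] with fixed firing and refractory times is the borderline case. There the rate in state 1 is $r_0e^{-s(t)/D}$, and the second line of (6) holds again. It gives $J[1]=n_T/D^2$, where $n_T$ is the mean number of spikes without signal. For long windows $n_T/T\to1/\bar w$, with $\bar w$ the mean cycle time. The right side of (8) then tends to $\pi\alpha^2/2\bar w$ with $\alpha=A_0/D$. This is exactly the frequency independent SNR found in [4], which thus attains the ceiling.

We next show that neither condition on the units can be dropped.

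*Proof of Theorem 1(b).* Take one unit with $a=0$, $c=1$ and a fixed firing time longer than the window. The record then consists of the first spike time $\tau$, or of the fact that $\tau>T$. Let $z^s(t)$ be the probability that $\tau>t$ under the signal $s$.

*Step 1: log-concavity fails.* Let $b=0$ up to a time $t_0$. Let $\Phi(x)$ be the probability that $\tau>t_0$ and $X(t_0)\le x$, with the convention $X=-\infty$ in state 3.

If $w_3$ is not a point mass, start in state 3 and use a fixed reset value $x_R$. Choose $t_0$, not an atom of $w_3$, so that $w_3$ has mass on both sides of it. Then $\Phi$ is continuous, nondecreasing and nonconstant on $(-\infty,\theta)$, and it has a positive limit at $-\infty$. Such a function is not log-concave.

If $F$ is not convex, start in state 1 with the reset density $e^{x-\theta}$. For $x<\theta$ the distribution function obeys $\partial_t\Phi=D\Phi''-F\Phi'$ with smooth initial data. By interior parabolic regularity,

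$$\ln\Phi(x)=x-\theta+t_0\,[D-F(x)]+o(t_0).$$

For small $t_0$ this is not concave. In both cases we obtain $y$ and $h>0$ with $y+h<\theta$ and

$$
\Phi(y-h)\,\Phi(y+h)>\Phi(y)^2 . \tag{9}
$$

*Step 2: an excitatory pulse lowers the rate.* Put $b=\mu$ for $t>t_0$. Let $f$ be a rectangular pulse of area $h$ on $[t_0,t_1]$, where $t_1=t_0+\mu^{-2}$, and put $t(x)=t_0+(\theta-x)/\mu$. As $\mu\to\infty$, the displacement due to $F$ and to the noise during a time $O(1/\mu)$ vanishes. So does the probability of leaving state 3 during this time. For $x<\theta$ it follows that

$$z^0(t(x))\to\Phi(x),\qquad z^f(t(x))\to\Phi(x-h).$$

By (9) we can fix $\mu$ so large that $z^f/z^0$ is greater at $t''=t(y)$ than at the earlier time $t'=t(y+h)>t_1$. Apply the mean value theorem to $\ln[z^{\varepsilon f}(t'')/z^{\varepsilon f}(t')]$ on $0\le\varepsilon\le1$. After a suitable multiple of $f$ has been added to $b$, the function

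$$M(t)=\partial_\varepsilon\ln z^{\varepsilon f}(t)\big|_{\varepsilon=0}=\langle U_f\,1_{\tau>t}\rangle/z^0(t)$$

satisfies $M(t'')>M(t')$.

Both $z^0$ and $M$ are smooth for $t>t_1$. To see this, let $q(x,t)$ be the survival probability from $x$ under the constant input $\mu$, continued by 1 to $t<0$. By parabolic regularity each of its time derivatives is bounded on the whole time axis for fixed $x<\theta$, and on $[\theta-1,\theta]\times[\epsilon,\infty)$ for every $\epsilon>0$. For $x<\theta-1$ the strong Markov property makes $q(x,\cdot)$ an average of time shifts of $q(\theta-1,\cdot)$, so the latter bounds are uniform in $x$. Smoothness follows because $z^0(t)$ and $\langle U_f1_{\tau>t}\rangle$ are averages, with integrable weights, of $q(X(t_1),t-t_1)$ and of $q(x_R,t-r)$, where $r$ is a later exit time from state 3.

The rate $\gamma=-(\ln z^0)'$ is positive almost everywhere on $(t',t'')$. We can therefore choose an interval $[t_2,t_3]\subset(t',t'')$ on which $M'>0$ and $\gamma>0$. With $\rho=M-M'/\gamma$, we shorten it until

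$$(t_3-t_2)\max|\rho'|<\min\,(M'/\gamma),$$

where both extrema are taken over $[t_2,t_3]$.

*Step 3: a negative entry of $J$.* Let $g$ be the indicator of $[t_2,t_3]$ and $N(t)=\langle U_g1_{\tau\le t}\rangle$. This function is continuous and $N(t_2)=0$.

Moreover $N(t)>0$ for $t>t_2$. Indeed, split the noise into its Gaussian coordinate along $g$, which is a positive multiple of $U_g$, and an independent remainder. By pathwise comparison $1_{\tau\le t}$ is nondecreasing in this coordinate. With positive probability it is also nonconstant, since a unit which rests from $t_2$ to $t$ is made to spike by a large enough value.

Choose the end $T$ of the window to be a point where $N$ is maximal on $[t_2,t_3]$, and cut $g$ off at $T$. This does not change $N$ before $T$. The score $\sigma_f$ equals $M(T)$ if $\tau>T$, and $\rho(\tau)$ if $t_2<\tau\le T$. On the event $\tau>t_2$ it can thus be written as

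$$\sigma_f=M(T)-\frac{M'(T)}{\gamma(T)}\,1_{\tau\le T}-\int_{t_2}^T\rho'(t)\,1_{\tau\le t}\,dt .$$

The difference of the two sides is determined by time $t_2$, and hence is uncorrelated with $U_g$. By the choice of $t_3$ and $T$,

$$
J[f,g]=\langle\sigma_fU_g\rangle=-N(T)\frac{M'(T)}{\gamma(T)}-\int_{t_2}^TN\rho'\,dt<0 . \tag{10}
$$

*Step 4: the resonance.* Divide the supports of $f$ and of $g$ into $n$ equal intervals each. By (10) there are two of these intervals, one from each support, whose indicators satisfy $J[e_1,e_2]\le-C/n^2$, with $C>0$ independent of $n$.

Let $m_1,m_2$ be their midpoints, and take $A=e_1+e_2$ and $\Omega=\pi/(m_2-m_1)\le\pi/(t_2-t_1)$. The function $A\cos\Omega(t-m_1)$ differs from $e_1-e_2$ by $O(n^{-5/2})$ in norm, while $\|A\|=O(n^{-1/2})$. Dropping the nonnegative sine term and using (3), we find

$$
2\bar J(\Omega)-2\bar J(0)\ge J[e_1-e_2]-J[e_1+e_2]-O(n^{-3})\ge\frac{4C}{n^2}-O(n^{-3}).
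$$

This is positive for large $n$. ∎

For signals of finite amplitude we measure detectability by the relative entropy

$$
K[s]=-\langle\ln L_s\rangle . \tag{11}
$$

By Stein's lemma, the best detector with a fixed false alarm probability misses the signal in $n$ independent trials with probability $e^{-nK+o(n)}$. Let $\bar K(\Omega)$ be the average of $K$ over the phase of the signal (4).

Jensen's inequality and (2) give $0\le K[s]\le\kappa\|s\|^2/2$. By Hölder's inequality, $\kappa\|s\|^2/2-K[s]=\big\langle\ln\langle e^{U_s}|\mathcal Y_T\rangle\big\rangle$ is convex in $s$. It is also bounded on balls, so $K$ is continuous on $L^2$. We write $\vee$ and $\wedge$ for the pointwise maximum and minimum.

**Theorem 2.** *Let $s,s'$ be bounded signals of any size.*

*(a) In every network of convex units,*

$$K[s]\le K[s\vee0]+K[s\wedge0]. \tag{12}$$

*(b) In every network of linear units,*

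$$K[s]+K[s']\le K[s\vee s']+K[s\wedge s'], \tag{13}$$

*and for every envelope and every $\Omega$,*

$$\bar K(\Omega)\le\bar K(0).$$

In a resonator the positive and negative half waves of a signal reinforce each other. Inequality (12) says that in a network of convex units their joint detectability never exceeds the sum of the separate ones.

*Proof of Theorem 2(a).* Put $\psi(r)=r-1-\ln r\ge0$. By (6), $-\ln L_s(t)$ differs by a local martingale from the sum of $\psi(\gamma_i^s/\gamma_i^0)$ over the spikes up to $t$. It lies between the two martingales $1-L_s(t)$ and $\kappa\|s\|^2/2-\langle U_s|\mathcal Y_t\rangle$, so its stopped values are uniformly integrable. Localization and monotone convergence give

$$
K[s]=\Big\langle\sum_i\int_{\text{rest}}\gamma_i^0\,\psi(\gamma_i^s/\gamma_i^0)\,dt\Big\rangle . \tag{14}
$$

By Lemma 1, $\gamma_i^s$ lies between $\gamma_i^{s\wedge0}$ and $\gamma_i^{s\vee0}$. Since $\psi$ is convex and nonnegative, its value inside an interval is at most the sum of its values at the ends. This proves (12). ∎

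For part (b) we need a second property of a single rest period.

**Lemma 2.** *If $F$ is affine, then for any two bounded inputs $u,v$,*

$$
z_{u\vee v}\,z_{u\wedge v}\le z_u\,z_v,\qquad w_{u\vee v}\,w_{u\wedge v}\le w_u\,w_v, \tag{15}
$$

*the first at every time and the second at almost every time.*

*Proof.* Let $H$ be positive, bounded and log-concave on $\mathbb R$, and let $Q[u]$ be the mean of $H(X(t))\,1_{\tau>t}$ under the input $u$. We first show that

$$
Q[u\vee v]\,Q[u\wedge v]\le Q[u]\,Q[v]. \tag{16}
$$

Consider the scheme (5), whose maps $\varphi_k$ are now increasing and affine. By telescoping over the coordinates, it suffices to show for $j<k$ that raising $u_j$ does not increase the factor by which $Q$ changes when $u_k$ is raised. Write

$$Q=\int p(x)\,G(x)\,dx,$$

where $p$ is the density of the surviving realizations of $X_k$, and $G(x)$ is the mean of the final weight given $X_k=x$. Only $p$ depends on $u_j$, and only $G$ depends on $u_k$.

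By Prékopa's theorem the density of $X_{j+1}$ before removal is positive and log-concave. Raising $u_j$ shifts it to the right, and so multiplies it by a nondecreasing function. This relation between two densities survives removal, increasing affine maps and, as in (ii) above, Gaussian convolution. Thus raising $u_j$ multiplies $p$ by a nondecreasing function $R$.

Again by Prékopa's theorem, $G$ is a positive log-concave function of $\varphi_k(x)+u_k$. Thus raising $u_k$ multiplies $G$ by a nonincreasing function $\tilde R$. Oppositely monotone functions have nonpositive covariance under the weight $pG$, so

$$\int R\tilde R\,pG\ \int pG\ \le\ \int R\,pG\ \int\tilde R\,pG .$$

This is the required statement. As $\delta\to0$ the step functions $(u_k\vee v_k)/\delta$ and $(u_k\wedge v_k)/\delta$ converge in $L^1$ to $u\vee v$ and $u\wedge v$. The scheme converges as before, and (16) follows. The choice $H=1$ gives the first inequality in (15).

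To pass to densities, let $E_B$ be the average for a free Brownian motion with diffusion constant $D$, started from the reset law, and let $w_B$ be its first passage density. Let $\Gamma_u(t)$ be the Girsanov density of the driven process with respect to it. On $\tau\le T$ we have

$$w_u(\tau)/w_B(\tau)=E_B[\Gamma_u(\tau)\,|\,\tau].$$

The drift is affine and the reset law has finite variance, so $E_B[\Gamma_u(T)\ln\Gamma_u(T)]<\infty$. By Doob's $L\log L$ inequality, $\sup_{t\le T}\Gamma_u(t)$ is integrable.

Divide the time axis into dyadic cells of length $\delta$, and let $\tau_\delta$ be the left end of the cell containing $\tau$. Dominated convergence and martingale convergence show that, in $L^1$ on $\tau\le T$,

$$E_B[\Gamma_u(\tau_\delta)\,|\,\tau_\delta]\to w_u(\tau)/w_B(\tau).$$

By the Markov property, the left side on the cell $(t,t+\delta]$ equals $Q[u]$ divided by the Brownian probability that $\tau$ lies in this cell, where

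$$H(x)=\operatorname{erfc}\big[(\theta-x)/\sqrt{4D\delta}\,\big].$$

For $x<\theta$ this is the Brownian probability of reaching $\theta$ within the time $\delta$. It is positive, bounded, log-concave and independent of $u$. Hence (16) applies on every cell. Passing to a subsequence along which all four approximations converge almost everywhere gives the second inequality in (15). ∎

*Proof of Theorem 2(b).* In a given rest period put $u=b+cs$ and $v=b+cs'$. For either sign of $c$, the signals $s\vee s'$ and $s\wedge s'$ produce the inputs $u\vee v$ and $u\wedge v$ in some order. Applying Lemma 2 to each factor in the first line of (6), we obtain

$$L_{s\vee s'}\,L_{s\wedge s'}\le L_s\,L_{s'}$$

for almost every record. Taking logarithms and averaging yields (13).

We now use the rearrangement inequality of Lorentz [15]. It states that if $\Lambda$ is continuous on $\mathbb R^n$ with $\Lambda(\zeta)+\Lambda(\zeta')\le\Lambda(\zeta\vee\zeta')+\Lambda(\zeta\wedge\zeta')$, and if $\zeta_1,\dots,\zeta_n$ are bounded random variables with a common distribution, then

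$$E\,\Lambda(\zeta_1,\zeta_2,\dots,\zeta_n)\le E\,\Lambda(\zeta_1,\zeta_1,\dots,\zeta_1).$$

Take $A_k$ and $t_k$ as in the proof of Theorem 1(a). The $A_k$ are nonnegative with disjoint supports, so by (13) the function $\Lambda(\zeta)=K[\sum_k\zeta_kA_k]$ satisfies the hypothesis. For a uniform phase the variables $\zeta_k=\cos(\Omega t_k+\phi)$ have a common distribution. The right side is then $\bar K(0)$. By the continuity of $K$, the left side tends to $\bar K(\Omega)$ as the partition is refined. ∎

As an example we return to the rate model of [4] with a fixed refractory time and a constant envelope. Its rate depends only on the present value of the signal, and (14) gives

$$\bar K(\Omega)=n_T\,[I_0(\alpha)-1],$$

where $I_0$ is the modified Bessel function. In this measure its frequency independence is exact at every amplitude, and the inequality of Theorem 2(b) becomes an equality.

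In conclusion, within the class (1), convexity of the drift together with a fixed refractory time is necessary and sufficient to exclude a resonance of the Fisher information in all networks and for all envelopes. The WTD of the visible firing state plays no role, whereas any randomness of the hidden refractory time permits a resonance. The examples which show this use a tailored bias and envelope, and we do not claim that every such unit resonates under stationary driving.

For linear units the detection exponent is largest at zero frequency for every amplitude. For convex units with nonlinear drift we have proved (12), and whether $\bar K(\Omega)\le\bar K(0)$ holds for them remains open. The theorems allow side maxima below the adiabatic value, and they allow peaks in the SNR of a particular output, such as those in [5,7]. By (8), however, a weak signal peak in a network of convex units never exceeds the level set by the information which the full record carries about a static signal.

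---

[1] L. Gammaitoni, P. Hänggi, P. Jung, and F. Marchesoni, Rev. Mod. Phys. **70**, 223 (1998).

[2] L. Gammaitoni, F. Marchesoni, and S. Santucci, Phys. Rev. Lett. **74**, 1052 (1995).

[3] M. H. Choi, R. F. Fox, and P. Jung, Phys. Rev. E **57**, 6335 (1998).

[4] T. Prager and L. Schimansky-Geier, Phys. Rev. Lett. **91**, 230601 (2003); arXiv:cond-mat/0310624.

[5] H. E. Plesser and T. Geisel, Phys. Rev. E **59**, 7008 (1999).

[6] R. D. Vilela and B. Lindner, Phys. Rev. E **80**, 031909 (2009).

[7] M. Deger, T. Schwalger, R. Naud, and W. Gerstner, Phys. Rev. E **90**, 062704 (2014).

[8] S. Blankenburg, W. Wu, B. Lindner, and S. Schreiber, J. Comput. Neurosci. **39**, 349 (2015).

[9] T. Toyoizumi, K. Aihara, and S. Amari, Phys. Rev. Lett. **97**, 098102 (2006).

[10] L. Paninski, J. W. Pillow, and E. P. Simoncelli, Neural Comput. **16**, 2533 (2004).

[11] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).

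[12] M. Shaked and J. G. Shanthikumar, *Stochastic Orders* (Springer, New York, 2007).

[13] B. Efron and I. M. Johnstone, Ann. Statist. **18**, 38 (1990).

[14] See, e.g., J. Zheng and Z. Lu, arXiv:2608.20328 (2026).

[15] G. G. Lorentz, Amer. Math. Monthly **60**, 176 (1953); A. H. Tchen, Ann. Probab. **8**, 814 (1980).
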